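\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lr}{\leq_r}
\DeclareMathOperator{\diag}{diag}

\title{Lehmann Precision and Myopic Lower Bounds for POMDPs: Counterexamples and a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Krishnamurthy (arXiv:1806.08733) asserts that a myopic policy lower bounds the optimal policy of a totally positive partially observed Markov decision process (POMDP) whose sensors are ordered by Lehmann precision. We show that both statements of that theorem are false under its assumptions, and we prove a corrected version. For two states and continuous observations, the original theorem has a short proof that drops two of its assumptions. For a finite observation alphabet, we require the precision condition for the linearly interpolated distribution functions. For three or more states, we also require the finite horizon action values to be single crossing in the belief, and we give an inequality on the model parameters that guarantees this.
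\end{abstract}

\section{Introduction}

In a controlled sensing POMDP, an action earns a reward and selects the sensor that supplies the next observation. If higher actions always yield more valuable information, the optimal action is at least as high as the one that maximizes the immediate reward. This is classical for sensors ordered by Blackwell dominance \cite{WH80,Rie91}. Lovejoy \cite{Lov87} and Krishnamurthy and Pareek \cite{KP15} obtained related bounds from monotonicity of the value function. Theorem 3.2 of Krishnamurthy \cite{Kri18} asserts that Blackwell dominance can be replaced by the weaker order of Lehmann \cite{Leh88}.

Our aim was a simpler proof of that theorem at full strength. \emph{No such proof exists, because the theorem is false.} Theorem~\ref{thm:false} gives a POMDP with three states, two actions and two observations that satisfies every assumption of \cite{Kri18} and violates the bound for every discount factor in $(0,1)$. It also shows that, for finite alphabets, the controlled sensing statement fails even with two states. The later paper \cite[Theorem 10]{Kri19} states the bound for two states only; we know of no earlier counterexample.

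Theorem~\ref{thm:main} is the corrected result. It imposes Lehmann precision on the interpolated distribution functions when the alphabet is finite. With two states nothing else is added, and a one-paragraph argument (Lemma~\ref{lem:two}) replaces the stationary point analysis, the FKG inequality, the boundary conditions and the three cases for the observation space in \cite{Kri18}. With more states we add a single crossing assumption on the action values. We show that value iteration then preserves a quadrangle inequality, and that this inequality makes the more precise sensor the more valuable one.

Several ingredients are known. Lemma~\ref{lem:two} expresses the fact that the Lehmann and Blackwell orders agree on two states \cite{Bla53,Jew07}, and matching the quantiles of two signals, as its proof does, is familiar from \cite{AL18,GP10}. The orders differ in general \cite{Leh88}, and our three-state example exploits this. Lemma~\ref{lem:mono} is due to Lovejoy \cite{Lov87}. The closest work to Lemma~\ref{lem:dom} is that of Cheng and Kim \cite{CK26}. They characterize the differentiable Lehmann monotone functionals of finite experiments by first order conditions, using paths of totally positive experiments. We use their path idea together with Jewitt's reduction to pairs of states \cite{Jew07}. All of our lemmas are proved below.

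\section{The Partially Observed Markov Decision Process}

We keep the notation of \cite{Kri18}. The states are $1,\dots,X$, the actions are $1,\dots,U$, and the discount factor is $\rho\in[0,1)$. The observation space $\Y$ is $\{1,\dots,Y\}$, a closed interval, or $\R$. Integrals over a finite $\Y$ are sums. Action $u$ has reward vector $r_u=(r(i,u))_i$, transition matrix $P(u)$, and observation probabilities or densities $B_{iy}(u)$. Put $B_y(u)=\diag(B_{1y}(u),\dots,B_{Xy}(u))$. A prime denotes transposition, and ``increasing'' and ``decreasing'' are meant weakly.

A belief is a probability vector $\pi\in\R^X_+$. After action $u$ and observation $y$, the new belief is proportional to $B_y(u)P'(u)\pi$. We extend functions of the belief to $\R_+^X$ so that they are positively homogeneous of degree one. The normalization in Bayes' rule then cancels, and value iteration reads $V_0=0$,
\begin{equation}\label{eq:vi}
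\begin{gathered}
W_k(q,u)=\int_\Y V_k\big(B_y(u)q\big)\,dy,\\
Q_{k+1}(\pi,u)=r_u'\pi+\rho\,W_k\big(P'(u)\pi,u\big),\qquad
V_{k+1}(\pi)=\max_u Q_{k+1}(\pi,u).
\end{gathered}
\end{equation}
Call a function on $\R^X_+$ \emph{sublinear} if it is continuous, convex and positively homogeneous. By induction, all the functions in \eqref{eq:vi} are sublinear. They converge uniformly on beliefs to the infinite horizon functions $W,Q,V$, which satisfy \eqref{eq:vi} without the time index.

The optimal policy $\mu^*(\pi)$ maximizes $Q(\pi,u)$, and the myopic policy $\underline\mu(\pi)$ maximizes $r_u'\pi$. Both break ties toward the largest action.

\section{Main Structural Results}

For $a,b\in\R^X_+$, the monotone likelihood ratio (MLR) order $a\lr b$ means that $a_jb_i\le a_ib_j$ for all $i<j$. A nonnegative matrix or kernel is TP2 if its $2\times2$ minors are nonnegative. A vector $v$ is \emph{single crossing} if there are no $i<j$ with $v_i>0>v_j$. Let $F_u(t)$ be the vector with entries $\int_{y\le t}B_{iy}(u)\,dy$.

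The assumptions of \cite{Kri18}, each imposed for all applicable $u$, are as follows.
\begin{enumerate}
\item[\bf(A1)] $r(i,u)$ is increasing in $i$.
\item[\bf(A2)] $P(u)$ is TP2.
\item[\bf(A3)] $B(u)$ is TP2.
\item[\bf(A4)] $P'(u)\pi\lr P'(u+1)\pi$ for every belief $\pi$.\footnote{This is the form in which \cite{Kri18} uses copositive dominance. The definition there lists only the MLR inequalities with $j=i+1$. The two forms agree if $X=2$, or if no $P(u)$ has a zero column (take $\pi$ positive and use continuity). Both hold when $P(u)$ does not depend on $u$.}
\item[\bf(A5)] Each row of $B(u+1)$ first order stochastically dominates the same row of $B(u)$.\footnote{The inequality printed in A5 of \cite{Kri18} points the other way. Theorem~\ref{thm:false} covers both readings.}
\item[\bf(A6)] [Lehmann precision] $F_u(t)-F_{u+1}(s)$ is single crossing for all $s,t\in\Y$.
\item[\bf(A7)] If $\Y=\R$, then $B_{iy}(u+1)/B_{iy}(u)<\infty$. Otherwise, for every $i$, the difference $B_{iy}(u)B_{Xy}(u+1)-B_{iy}(u+1)B_{Xy}(u)$ is nonpositive at $y=\min\Y$ and nonnegative at $y=\max\Y$.
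\end{enumerate}
The conclusion at issue is that, for every belief $\pi$,
\begin{equation}\label{eq:goal}
Q(\pi,u)-r_u'\pi\ \text{ is increasing in }u,\qquad\text{and}\qquad \mu^*(\pi)\ge\underline\mu(\pi).
\end{equation}
Statement 1 of \cite[Theorem 3.2]{Kri18} asserts \eqref{eq:goal} under A2, A3, A6 and A7 when $P(u)$ does not depend on $u$. Statement 2 asserts it for general $P(u)$ under A1--A7.

\begin{theorem}[Counterexamples]\label{thm:false}
In each of the following settings there is a POMDP with $U=2$ and $P(1)=P(2)$ for which both assertions in \eqref{eq:goal} fail, for every $\rho\in(0,1)$.
\begin{enumerate}
\item $X=3$, assumptions A1--A7 hold, and $\Y$ is any one of $\{1,2\}$, a closed interval, or $\R$.
\item $X=2$, assumptions A2, A3, A6 and A7 hold, and $\Y=\{1,2,3\}$.
\end{enumerate}
\end{theorem}

When $\Y$ is finite, we may spread the mass $B_{iy}(u)$ uniformly over $[y,y+1)$. These \emph{step densities} leave \eqref{eq:vi} and A3 unchanged. The corrected theorem uses two further assumptions.
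\begin{enumerate}
\item[\bf(A6*)] If $\Y$ is a continuum, A6 holds. If $\Y$ is finite, A6 holds for the step densities.
\item[\bf(A8)] [Single crossing action values] For all $k\ge1$, actions $u<v$ and beliefs $\pi\lr\bar\pi$,
\[Q_k(\pi,v)>Q_k(\pi,u)\ \Longrightarrow\ Q_k(\bar\pi,v)>Q_k(\bar\pi,u).\]
\end{enumerate}

\begin{theorem}[Corrected myopic bound]\label{thm:main}
Assume A2, A3 and A6*. If $X\ge3$, assume also A8.
\begin{enumerate}
\item Controlled sensing POMDP: if $P(u)$ does not depend on $u$, then \eqref{eq:goal} holds.
\item General POMDP: if A1 and A4 hold, then \eqref{eq:goal} holds.
\end{enumerate}
In both cases the same conclusion holds at every finite horizon.
\end{theorem}

The two theorems are proved in Sections~\ref{sec:false} and~\ref{sec:main}.

\subsection*{Discussion}

1. {\bf What remains of the original theorem.} Theorem~\ref{thm:main} uses neither A5 nor A7. For $X=2$ and continuous observations, it contains both statements of \cite[Theorem 3.2]{Kri18}. The second counterexample shows that A6* cannot be weakened to A6. The first satisfies A6*, so A8 cannot simply be omitted. We do not claim that A8 is a necessary condition.

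\medskip\noindent
2. {\bf The gaps in the original proof.} On each segment ending at the last vertex of the simplex, \cite{Kri18} writes $V_k$ as a convex function of $\pi(X)$. This function depends on the segment. The proof then applies one such function to all the posteriors, which for $X\ge3$ generally lie on different segments. Separately, finite alphabets are treated there by passing to step densities, a step that needs A6*.

\medskip\noindent
3. {\bf Checking A8.} Assumption A8 is a single crossing condition in the spirit of \cite{MS94}. It makes the smallest optimal action MLR increasing in the belief, and so plays the role of Lehmann's restriction to monotone decision problems. The following test involves only the model parameters. With $e_i$ the $i$th unit vector, put
\[
\Delta=\min_{u,i}\,(r_{u+1}-r_u)'(e_{i+1}-e_i),\quad
M=\max_{u,i}|r(i,u)|,\quad
\tau=\max_{u,i}\|P'(u)(e_{i+1}-e_i)\|_1 .
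\]

\begin{proposition}\label{prop:check}
If $(1-\rho)\Delta\ge2\rho\tau M$, then A8 holds.
\end{proposition}

The proof is in Section~\ref{sec:check}. Thus rewards with strictly increasing differences give A8 whenever the discount factor is small enough, or the rows of each transition matrix are close enough to one another.

\medskip\noindent
4. {\bf Comparison with Blackwell dominance.} The sensors
\begin{equation}\label{eq:sensors}
B(1)=\frac14\begin{bmatrix}3&1\\2&2\\2&2\end{bmatrix},\qquad
B(2)=\frac14\begin{bmatrix}3&1\\2&2\\1&3\end{bmatrix}
\end{equation}
satisfy A3 and A6* (see Section~\ref{sec:false}). In any garbling $B(2)L$ the middle row is the average of the other two, so $B(2)$ does not Blackwell dominate $B(1)$. Take $r_1=0$ and $r_2=(-1,0,1)'$. Theorem~\ref{thm:main} and Proposition~\ref{prop:check} give \eqref{eq:goal} for every common TP2 transition matrix with $2\rho\tau\le1-\rho$. Since $\tau\le2$, this inequality is automatic when $\rho\le1/5$.

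\section{Proof of Theorem~\ref{thm:false}}\label{sec:false}

Let $U=2$ and $q=\one/X$, and let every row of $P(1)=P(2)$ equal $q'$. Then A2 and A4 hold. Put $d=r_2-r_1$ and
\[
h_u(t)=\int_\Y\big((d-t\one)'B_y(u)q\big)^+dy,\qquad \eta=h_1(0)-h_2(0).
\]

\begin{lemma}\label{lem:iid}
If $\rho\in(0,1)$, $\eta>0$, and $d$ has entries of both signs, then both assertions in \eqref{eq:goal} fail.
\end{lemma}

\begin{proof}
Since $P'(u)\pi=q$ for every belief, $Q(\pi,u)=r_u'\pi+c_u$ with $c_u=\rho W(q,u)$. Put $\delta=c_1-c_2$. Then
\[V(x)=(r_1+c_1\one)'x+\big((d-\delta\one)'x\big)^+,\qquad x\in\R^X_+ .\]
The linear term contributes equally to $W(q,1)$ and $W(q,2)$, so $\delta=\rho\,(h_1(\delta)-h_2(\delta))$. Each $h_u$ is decreasing and $1$-Lipschitz, so $h_1-h_2$ is $1$-Lipschitz. Hence $\delta+\rho|\delta|\ge\rho\eta>0$, which forces $\delta>0$. The first assertion in \eqref{eq:goal} therefore fails at every belief.

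Since $d$ has entries of both signs, there are beliefs with $0<d'\pi<\delta$. At these, action 2 is the unique myopic action and action 1 is the unique optimal action.
\end{proof}

\noindent{\em Statement 1 (three states).} Take the sensors \eqref{eq:sensors} and
\[r_1=(1,1,4)',\qquad r_2=(0,3,3)',\qquad d=(-1,2,-1)'.\]
A1, A3 and A5 hold by inspection. The ratios $B_{iy}(1)/B_{iy}(2)$, $i=1,2,3$, are $(1,1,2)$ for $y=1$ and $(1,1,\frac23)$ for $y=2$, which gives A7. Let $G_i$ be the distribution function of the step density of row $i$ of $B(2)$, and note that $G_3\le G_2$. For the step densities,
\[
F_1(t)-F_2(s)=\big(G_1(t)-G_1(s),\ G_2(t)-G_2(s),\ G_2(t)-G_3(s)\big)'.
\]
If $t\ge s$, all three entries are nonnegative. If $t<s$, the first two are nonpositive. So A6* holds, and hence A6.

The two values of $d'B_y(1)q$ are $-\frac1{12}$ and $\frac1{12}$, while both values of $d'B_y(2)q$ are $0$. Thus $\eta=\frac1{12}$, and Lemma~\ref{lem:iid} applies.

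For the opposite reading of A5, reverse the order of both the rows and the columns of each matrix in \eqref{eq:sensors}, and keep the rewards. This preserves A3 and A6*, and it preserves $\eta$ because $d$ is symmetric. The ratios become $(\frac23,1,1)$ and $(2,1,1)$, so A7 still holds.

For a continuum $\Y$, split $\Y$ into two intervals, one for each symbol. Spread the mass of each symbol over its interval with a positive density that depends on neither the state nor the action. The assumptions and the value of $\eta$ are unaffected.

\medskip\noindent{\em Statement 2 (two states).} Take $r_1=0$, $r_2=(-1,1)'$ and
\[
B(1)=\frac1{10}\begin{bmatrix}4&4&2\\1&1&8\end{bmatrix},\qquad
B(2)=\frac1{10}\begin{bmatrix}5&5&0\\0&5&5\end{bmatrix}.
\]
Both matrices are TP2, and the two zeros of $B(2)$ give A7. For $s=1,2,3$, the vector $F_2(s)$ has first entry $1$ or second entry $0$. So $F_1(t)-F_2(s)$ never has the sign pattern $(+,-)$, and A6 holds. Finally $\eta=\frac3{10}-\frac14>0$, and Lemma~\ref{lem:iid} applies. \qed

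\section{Proof of Main Result Theorem~\ref{thm:main}}\label{sec:main}

The task is to show that $W_k(q,u)$ increases with $u$. For two states, convexity of $V_k$ suffices, and Theorem~\ref{thm:main} needs only Lemmas~\ref{lem:two} and~\ref{lem:mono}. For more states we use a quadrangle inequality in addition to convexity. Lemma~\ref{lem:closed} carries this inequality through value iteration, and Lemma~\ref{lem:dom} uses it to compare the sensors.

\subsection{Notation and Definitions}

Passing to step densities, we assume that $\Y$ is an interval. Fix $u<U$. Let $f(y)$ and $g(y)$ be the vectors $(B_{iy}(u))_i$ and $(B_{iy}(u+1))_i$, and let $F$ and $G$ be their vectors of distribution functions. From now on, subscripts on $f,g,F,G$ denote coordinates. By A3, $f$ and $g$ are MLR increasing in $y$. By A6*, $F(t)-G(s)$ is single crossing; this is automatic if $s$ or $t$ is an endpoint of $\Y$, finite or infinite. We seek sublinear functions $\Phi$ for which
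\begin{equation}\label{eq:dom}
\int_\Y\Phi(f(y))\,dy\le\int_\Y\Phi(g(y))\,dy .
\end{equation}

We use three elementary facts.
\begin{enumerate}
\item[(F1)] A TP2 matrix $K$ preserves $\lr$, by the Cauchy--Binet formula. Nonnegative diagonal matrices are TP2.
\item[(F2)] A TP2 matrix $K$ preserves single crossing. Indeed, if $v$ is single crossing then $v^-\lr v^+$, so $Kv^-\lr Kv^+$; and $b-a$ is single crossing whenever $a\lr b$.
\item[(F3)] For probability vectors or densities, MLR dominance implies first order stochastic dominance.
\end{enumerate}
To remove zeros we use the matrix $K_\epsilon$ obtained by normalizing the rows of $[\epsilon^{(i-j)^2}]_{X\times X}$, where $0<\epsilon<1$. It is positive, stochastic and TP2, and it tends to the identity as $\epsilon\to0$.

\begin{definition}
Call $(a,b,c)$ a \emph{chain} in $\R_+^X$ if $a\lr b$, $b\lr c$ and $a\lr c$. Let $\C$ be the set of sublinear functions $\Phi$ that satisfy, on every chain, the quadrangle (Monge) inequality
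\begin{equation}\label{eq:quad}
\Phi(b)+\Phi(a+b+c)\le\Phi(a+b)+\Phi(b+c).
\end{equation}
\end{definition}

The set $\C$ contains the linear functions and is closed under nonnegative combinations. By (F1), if $\Phi\in\C$ and $K$ is TP2, then $x\mapsto\Phi(Kx)$ is in $\C$. Inequality \eqref{eq:quad} is also preserved by integration over a parameter.

\subsection{Four key results}

\begin{lemma}[Convex dominance for two states]\label{lem:two}
If $X=2$, then \eqref{eq:dom} holds for every sublinear $\Phi$.
\end{lemma}

\begin{proof}
On beliefs, $\Phi$ is a uniform limit of its piecewise linear interpolants. Each of these is a linear function plus a nonnegative combination of functions $(d'x)^+$ with $d=(-\lambda,1-\lambda)'$ and $0<\lambda<1$. Linear functions give equality in \eqref{eq:dom}, so we may take $\Phi(x)=(d'x)^+$. Since $f$ is MLR increasing, $d'f$ is nonpositive below some $t$ and nonnegative above it. By continuity, choose $s$ with $\one'G(s)=\one'F(t)$. The vector $F(t)-G(s)$ is single crossing and has sum zero, so it equals $(-\alpha,\alpha)'$ with $\alpha\ge0$. Hence
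\[
\int(d'g)^+dy\ \ge\ d'(\one-G(s))\ =\ d'(\one-F(t))+\alpha\ \ge\ \int(d'f)^+dy.\qedhere
\]
\end{proof}

\begin{lemma}[Monotone value function \cite{Lov87}]\label{lem:mono}
Under A1, A2 and A3, the functions $V_k$ and $W_k(\cdot,u)$ are MLR increasing on beliefs, for all $k$ and $u$.
\end{lemma}

\begin{proof}
Suppose $V_k$ is MLR increasing, as $V_0$ is. Let $q\lr\bar q$ be beliefs. Put $b(y)=K_\epsilon\,(B_{iy}(u))_i$, discard the $y$ with $b(y)=0$, and define
\[\sigma(q,y)=q'b(y)>0,\qquad h(q,y)=V_k\big(\diag(q)\,b(y)/\sigma(q,y)\big).\]
By (F1), $h$ is MLR increasing in $q$ and increasing in $y$, and the density $\sigma(\bar q,\cdot)$ MLR dominates $\sigma(q,\cdot)$. By (F3),
\[
\int h(q,y)\,\sigma(q,y)\,dy\le\int h(\bar q,y)\,\sigma(q,y)\,dy\le\int h(\bar q,y)\,\sigma(\bar q,y)\,dy .
\]
Letting $\epsilon\to0$ gives $W_k(q,u)\le W_k(\bar q,u)$. By A1, A2, (F1) and (F3), each $Q_{k+1}(\cdot,u)$ is then MLR increasing, and so is $V_{k+1}$.
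\end{proof}

\begin{lemma}[Quadrangle inequality for the value function]\label{lem:closed}
Under A2, A3 and A8, $V_k\in\C$ for all $k$.
\end{lemma}

\begin{proof}
Clearly $V_0\in\C$. If $V_k\in\C$, then each $Q_{k+1}(\cdot,u)$ is in $\C$, because $P'(u)$ and $B_y(u)$ are TP2. We take the maximum one action at a time. Suppose that $\Phi=\max_{u<v}Q_{k+1}(\cdot,u)$ is in $\C$, and put $\Psi=Q_{k+1}(\cdot,v)$ and $\Theta=\max(\Phi,\Psi)$. By A8, the set $S=\{\Psi>\Phi\}$ is upward closed: if $x\in S$ and $x\lr\bar x\ne0$, then $\bar x\in S$.

For a chain $(a,b,c)$ we must show that
\[D(a,b,c):=\Theta(a+b)+\Theta(b+c)-\Theta(b)-\Theta(a+b+c)\ge0 .\]
If $b=0$, this is subadditivity of $\Theta$, so let $b\ne0$. If one of $\Phi,\Psi$ attains the maximum at both $b$ and $a+b+c$, then \eqref{eq:quad} for that function gives $D\ge0$. In the two remaining cases we split $D$ into two terms of this kind.

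Suppose $b\notin S$ and $a+b+c\in S$. Since $a+b+c\lr b+c$, we have $b+c\in S$. So $\Phi=\Psi$ at $b+tc$ for some $t\in[0,1]$. Since $a+b+tc\lr b+tc$, we have $a+b+tc\notin S$. Therefore
\[D(a,b,c)=D(a,b,tc)+D\big(a,b+tc,(1-t)c\big)\ge0,\]
using $\Phi$ for the first term and $\Psi$ for the second.

Suppose $b\in S$ and $a+b+c\notin S$. Since $b\lr b+c$, we again have $b+c\in S$. So $\Phi=\Psi$ at $ta+b+c$ for some $t\in[0,1]$. Since $ta+b\lr ta+b+c$, we have $ta+b\notin S$. Therefore
\[D(a,b,c)=D(ta,b,c)+D\big((1-t)a,ta+b,c\big)\ge0,\]
using $\Psi$ for the first term and $\Phi$ for the second.
\end{proof}

\begin{lemma}[Dominance for any number of states]\label{lem:dom}
Inequality \eqref{eq:dom} holds for every $\Phi\in\C$.
\end{lemma}

\begin{proof}
\emph{Step 1: a path between the sensors.} By (F1), (F2) and dominated convergence, it suffices to treat $K_\epsilon f$ and $K_\epsilon g$. So we may assume that $f_j\ge\kappa f_i$ and $g_j\ge\kappa g_i$ for some $\kappa>0$ and all $i,j$. Then
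\[F_{i+1}=\phi_i\circ F_i,\qquad G_{i+1}=\psi_i\circ G_i\qquad(i<X)\]
for increasing bijections $\phi_i,\psi_i$ of $[0,1]$ with slopes in $[\kappa,1/\kappa]$. These maps are convex, because $f$ and $g$ are MLR increasing.

Moreover $\psi_i\le\phi_i$. Otherwise $\psi_i(z)>\phi_i(\bar z)$ for some $0<z<\bar z<1$. Choosing $s,t$ with $G_i(s)=z$ and $F_i(t)=\bar z$ would make entry $i$ of $F(t)-G(s)$ positive and entry $i+1$ negative.

For $\theta,z\in[0,1]$, put $\chi_i=(1-\theta)\phi_i+\theta\psi_i$ and define
\[
H_1(\theta,z)=z,\qquad H_{i+1}(\theta,z)=\chi_i\big(H_i(\theta,z)\big),\qquad
I(\theta)=\int_0^1\Phi\big(\partial_zH(\theta,z)\big)\,dz .
\]
Then $F(y)=H(0,F_1(y))$ and $G(y)=H(1,G_1(y))$. By substitution and homogeneity, \eqref{eq:dom} says that $I(0)\le I(1)$.

\emph{Step 2: smoothing.} We may assume that $\phi_i$ and $\psi_i$ are smooth. Their Bernstein polynomials of degree $n$ retain the endpoint values, the slope bounds, convexity and the order $\psi_i\le\phi_i$, and converge uniformly as $n\to\infty$. The resulting convex functions $H_i(\theta,\cdot)$ converge too. Hence their derivatives converge boundedly almost everywhere, and $I(0)$ and $I(1)$ converge.

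We may also assume that $\Phi$ is smooth on $(0,\infty)^X$. Indeed, let $\Lambda$ be a random diagonal matrix whose diagonal has a smooth density supported in $[1-\epsilon,1+\epsilon]^X$. Then $x\mapsto\mathbb E\,\Phi(\Lambda x)$ lies in $\C$, is smooth on $(0,\infty)^X$, and tends to $\Phi$ locally uniformly as $\epsilon\to0$.

\emph{Step 3: differentiation along the path.} For $x\in(0,\infty)^X$ and $a,c\in\R^X$,
\begin{equation}\label{eq:hess}
a'\,\nabla^2\Phi(x)\,c\le0\quad\text{if $a_i/x_i$ is decreasing and $c_i/x_i$ is increasing in $i$.}
\end{equation}
To see this, note that $\nabla^2\Phi(x)\,x=0$ by homogeneity, so we may add multiples of $x$ to make $a$ and $c$ nonnegative. Now apply \eqref{eq:quad} to the chain $(\epsilon a,x,\epsilon c)$, divide by $\epsilon^2$, and let $\epsilon\to0$.

Take $x=\partial_zH$, $a=\partial_\theta H$ and $c=\partial_z^2H$. With dots denoting derivatives of $\chi_i$ in its argument, the chain rule gives $x_{i+1}=\dot\chi_i(H_i)\,x_i>0$ and
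\[
\frac{a_{i+1}}{x_{i+1}}-\frac{a_i}{x_i}=\frac{(\psi_i-\phi_i)(H_i)}{x_{i+1}}\le0,\qquad
\frac{c_{i+1}}{x_{i+1}}-\frac{c_i}{x_i}=\frac{\ddot\chi_i(H_i)\,x_i^2}{x_{i+1}}\ge0 .
\]
Also $a=0$ at $z=0$ and at $z=1$. Integration by parts and \eqref{eq:hess} yield
\[
\frac{dI}{d\theta}=\int_0^1\nabla\Phi(x)'\,\partial_za\,dz=-\int_0^1a'\,\nabla^2\Phi(x)\,c\,dz\ge0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $k$, a belief $\pi$ and an action $u<U$. Put $q=P'(u)\pi$, $\bar q=P'(u+1)\pi$ and $\Phi(x)=V_k(\diag(q)\,x)$. This $\Phi$ satisfies \eqref{eq:dom}, by Lemma~\ref{lem:two} if $X=2$ and by Lemmas~\ref{lem:closed} and~\ref{lem:dom} if $X\ge3$. That is the first inequality in
\[W_k(q,u)\le W_k(q,u+1)\le W_k(\bar q,u+1).\]
In Statement 1 the second inequality holds because $q=\bar q$. In Statement 2 it follows from A4 and Lemma~\ref{lem:mono}.

Thus $Q_{k+1}(\pi,u)-r_u'\pi$ is increasing in $u$, and so is its limit $Q(\pi,u)-r_u'\pi$. Finally, if $u<v=\underline\mu(\pi)$, then
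\[Q(\pi,v)-Q(\pi,u)\ge(r_v-r_u)'\pi\ge0 .\]
Hence $\mu^*(\pi)\ge v$. The same argument applies to each $Q_{k+1}$. \qed

\subsection{Proof of Proposition~\ref{prop:check}}\label{sec:check}

For $x\in\R^X$ we have $\int\|B_y(u)x\|_1\,dy=\|x\|_1$ and $\|P'(u)x\|_1\le\|x\|_1$. By induction in \eqref{eq:vi}, $V_k$ and $W_k(\cdot,u)$ are therefore Lipschitz on $\R_+^X$ in the norm $\|\cdot\|_1$, with constant $M/(1-\rho)$.

Let $\pi\lr\bar\pi$ be beliefs. By (F3), $\bar\pi-\pi=\sum_{i<X}w_i(e_{i+1}-e_i)$ with all $w_i\ge0$. Put $w=\sum_iw_i$, so that $\|P'(u)(\bar\pi-\pi)\|_1\le\tau w$ for every $u$. The hypothesis implies $\Delta\ge0$, so $(r_v-r_u)'(\bar\pi-\pi)\ge\Delta w$ for $u<v$. Consequently
\[
\big[Q_k(\bar\pi,v)-Q_k(\bar\pi,u)\big]-\big[Q_k(\pi,v)-Q_k(\pi,u)\big]
\ \ge\ \Big(\Delta-\frac{2\rho\tau M}{1-\rho}\Big)w\ \ge\ 0,
\]
which gives A8. \qed

\end{document}
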